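\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bY}{\bar Y}
\newcommand{\RCA}{R_{\rm CA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\title{When Is Multi-layer Cross-attention Optimal for Multi-modal In-context Learning?\\ Exact Risk, Linear Depth and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

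\begin{document}
\maketitle

\begin{abstract}
Barnfield, Sen and Sur showed that a deep stack of linear cross-attention layers learns a multi-modal latent factor model optimally in context, when the context length diverges at fixed dimension $d$. We determine what remains true when $d$ is proportional to the context length. We compute the exact limiting risk of the best stack, over all weight matrices, at every diverging depth $o(d)$. It strictly exceeds the Bayes risk whenever the signal strengths have an atomless law. Whether more depth closes the gap is decided by a sharp threshold on a combined signal-to-noise ratio. Above the threshold, the necessary and sufficient depth is $d$, up to logarithmic factors. Below it no depth suffices, even with softmax or MLP layers in the stack. The best stack can then be almost useless on problems where the Bayes predictor nearly halves the error. The cause is that the stack never reads the labels. Once the labels are included as an extra modality, a stack of dimension-free depth, trained by gradient flow on a dimension-free number of prompts, approaches the Bayes risk.
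\end{abstract}

\section{Introduction}

A trained attention model can infer a prediction rule from the examples in its prompt \cite{brown}. A common theoretical account of this in-context learning (ICL) is that the layers precondition the covariates, after which a final layer correlates them with the labels \cite{ahn,zfb}. Barnfield, Sen and Sur \cite{bss} carried this account over to multi-modal data. In their latent factor model a single attention layer fails, while a deep cross-attention (CA) stack learns to whiten each prompt and becomes Bayes optimal.

Their optimality theorems send the context length $L$ to infinity at fixed dimension $d$. In that limit every consistent estimator is optimal. They ask for a sample-level theory like the unimodal one of \cite{lu}, in which $d$ and $L$ are comparable. A predictor must then decide, prompt by prompt, how much to trust each modality. We determine when their architecture can do this.

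\begin{itemize}
\item We find the exact limiting risk of the fully parameterized linear CA model at every depth $1\ll T\ll d$, and show that it is not the Bayes risk (Theorem~\ref{thm:exact}).
\item We show that unlimited depth restores optimality if and only if a combined signal-to-noise ratio exceeds one almost surely. The depth needed then lies between $cd$ and $Cd\log^5d$ (Theorem~\ref{thm:threshold}).
\item We give multi-modal problems with Bayes risk close to $1/2$ on which every stack, linear or not, has risk close to the trivial value $1$ (Theorem~\ref{thm:total}).
\item We show that letting the stack attend to the labels removes these obstructions. Gradient flow on a finite training set approaches the Bayes risk with this change, and the risk of Theorem~\ref{thm:exact} without it (Theorem~\ref{thm:train}).
\end{itemize}

The main technical challenge is that the weights are arbitrary and the depth may be almost linear in $d$, so random matrix limits cannot be computed for the network itself. We use only one property of the stack: a rank-one change of its input changes its output by rank $O(T)$. Two posterior identities, valid for every measurable function of the covariates, turn this property into an exact lower bound. For the matching constructions, we show that a stack with re-injection evaluates arbitrary matrix polynomials without extra width, and that such polynomials can read the signal strengths from an outlying eigenvector.

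\section{Prior work}

The closest work is \cite{bss}, from which we take the data model and the architecture. Its finite-context result is an upper bound for a one-parameter stack, measured against an oracle that knows the task. Proportional asymptotics for ICL were derived for one linear attention layer in \cite{lu} and for deep linear attention in \cite{bordelon}, with a population spectrum that does not vary across prompts. The depth lower bounds of \cite{gatmiry} grow with the condition number. Ours grows linearly in the dimension, at bounded population condition number and constant accuracy. Adaptation to an unknown noise level by models that read the labels is studied in \cite{bai,vlad}, and the role of depth in adaptive inference in \cite{raj}.

The threshold that appears below is known in multi-view estimation. For one view it is the transition of \cite{bbp}, below which the spike cannot be reliably detected \cite{omh,perry}. For several views, the threshold and the weights $b_k$ that we use occur in optimally weighted PCA and SVD \cite{hong,baharav}. Related thresholds appear in \cite{deshpande,keup,ysl,du}. Bayes risks with known signal strengths are the subject of general formulas \cite{reeves,keup}. We therefore regard Proposition~\ref{prop:bayes} as a benchmark, for which we give a direct proof. Our contribution is to determine how close attention can come to it, and at what depth. We borrow the commutator construction of Ben-Or and Cleve \cite{boc}, the secular equation method of \cite{bgn}, and the second moment method as used in \cite{perry}.

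\section{Problem setup}

There are $K$ modalities, of dimensions $d_1,\dots,d_K$ with sum $d$. Let $E_k$ be the coordinate projection onto modality $k$. A prompt has a task $(m,\zeta)\in\R^d\times\R$, and its tokens are
\[
x_i=u_im+n_i,\qquad y_i=\zeta(u_i+\sigma\eta_i),\qquad i\in[L]\cup\{q\}.
\]
Here $u_i,\eta_i\sim\mathcal N(0,1)$ and $n_i\sim\mathcal N(0,I_d)$ are independent of each other and of the task. The label noise $\sigma\ge0$ is fixed. The model of \cite{bss} is the case $K=2$, $\sigma=0$.

A predictor $\hat y$ sees $X=[x_1,\dots,x_L]$, $y=(y_1,\dots,y_L)^\top$ and $x_q$. Its risk is
\[
R(\hat y)=\E(\hat y-\zeta u_q)^2 .
\]

\begin{assumption}\label{ass}
As $L\to\infty$, $d_k/L\to\gamma_k\in(0,\infty)$. The signal strengths $s=(s_1,\dots,s_K)$ have a fixed law $\pi$ on a box $\cS=[0,s_{\max}]^K$. Given $s$, the blocks of $m$ are independent and uniform on the spheres of radii $\sqrt{s_k}$. The scalar $\zeta$ is independent of $m$ and has a fixed sub-Gaussian law with $\E\zeta^2=1$. Finally $\pi(\rho=1)=0$, where
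\[
\rho(s):=\sum_{k=1}^K\frac{s_k^2}{\gamma_k}.
\]
\end{assumption}

This assumption is in force throughout. The risk is then the squared loss $\E(\hat y-y_q)^2$ minus $\sigma^2$, and the zero predictor has risk $1$.

\section{ICL in high dimensions}

Put $Y=X/\sqrt L$, $\hS=YY^\top$ and $\bar s=\sum_ks_k$. Define
\[
b_k(s)=\frac{s_k}{s_k+\gamma_k},\qquad B_s=\sum_kb_k(s)E_k,\qquad \bY_s=B_sY,\qquad H_s=(1+\bar s)I_L-Y^\top B_sY.
\]
An \emph{encoder} is a measurable map $Y\mapsto a(Y)\in\R^{d\times L}$. It defines the predictor $x_q^\top a(Y)y/\sqrt L$, whose risk we write as $R(a)$.

A \emph{polynomial encoder} has the form $p=PY$, where $P$ is a fixed real noncommutative polynomial in $\hS,E_1,\dots,E_K$. Equivalently, $p=\sum_kE_kY\,p_k(W_1,\dots,W_K)$ with $W_k=Y^\top E_kY$. Let $G$ be a $d\times L$ matrix of independent $\mathcal N(0,1/L)$ entries. At $Y=G$, the $W_k$ converge to free Poisson variables $w_k$ of rates $\gamma_k$, which are freely independent under a trace $\tau$ \cite{ms}. Hence
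\[
\ip p{p'}:=\lim_{L\to\infty}\tfrac1L\E\tr\big(p(G)^\top p'(G)\big)=\sum_k\tau(p_k^*w_kp'_k)
\]
exists. Let $\cH$ be the real Hilbert space obtained by completion, with norm $|\cdot|$. Inside $\ip\cdot\cdot$, the symbol $H_s$ stands for $1+\bar s-\sum_kb_kw_k$, acting on the right. It is positive and invertible when $\rho(s)\ne1$ (Lemma~\ref{lem:outlier}).

With $\vartheta(x)=1/(1+\sigma^2\max(x,0))$, set
\[
\mu_0(s)=\sum_k\frac{s_k^2}{s_k+\gamma_k},\qquad
\mu_\sigma(s)=\mu_0(s)-\sigma^2\ip{\bY_s}{\bY_s\vartheta(H_s)},\qquad
a_s^\ast=\frac{\bY_s\vartheta(H_s)}{1+\mu_\sigma(s)}.
\]

\begin{proposition}[Bayes risk]\label{prop:bayes}
The infimum of the risk over all predictors converges to
\[
R^\ast:=\int\frac{\pi(ds)}{1+\mu_\sigma(s)}.
\]
Given $s$, the encoder $a^\ast_s$ is asymptotically optimal.
\end{proposition}

The Bayes rule does not whiten. For $\sigma=0$ it rescales each modality by a factor that depends on $s$. For $\sigma>0$ it is asymptotically a multiple of $\big((1+\bar s+\sigma^{-2})I-B_s\hS\big)^{-1}B_sY$, which amplifies the leading directions of the weighted sample covariance.

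\section{Label-blind and label-aware CA models}

The linear CA stack of \cite{bss} starts from $F_0=0$ and iterates
\begin{equation}\label{eq:rec}
F_{t+1}=F_t+W_t^SX+\tfrac1L\,W^V_tX\,(W^K_tX)^\top W^Q_tF_t,\qquad 0\le t<T.
\end{equation}
We allow all the $d\times d$ weight matrices to be arbitrary, untied and dependent on $L$. The output $F=F_T$ goes to a linear self-attention (LSA) readout, whose weights are also arbitrary:
\begin{equation}\label{eq:readout}
\hat y=\Big[\mathsf E+\tfrac1LW^{PV}\mathsf E\,\mathsf E^\top W^{KQ}\mathsf E\Big]_{d+1,L+1},\qquad
\mathsf E=\begin{bmatrix}F&x_q\\y^\top&0\end{bmatrix}.
\end{equation}
Let $R_{L,T}$ be the infimum of the risk over all weights at depth $T$.

The stack is \emph{label-blind}, since $F$ depends only on $X$. Let $R_L^{\rm blind}$ be the infimum of the risk of \eqref{eq:readout} over all readout weights and all measurable maps $X\mapsto F$. This class contains stacks of any size with softmax attention, self-attention, MLPs, gates and normalization.

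The \emph{label-aware} stack runs \eqref{eq:rec} in dimension $d+1$, with $X$ replaced by the matrix $Z$ obtained by appending the row $y^\top$ to $X$. The first $d$ rows of its output go to the same readout.

\section{Main results and training setup}

For $\rho(s)\ne1$ and $a\in\cH$, define
\begin{equation}\label{eq:J}
J_s(a)=\sigma^2|a|^2+\ip a{aH_s^{-1}}+\frac{\big(1-\ip{\bY_s}{aH_s^{-1}}\big)^2}{1+\nu_s},\qquad
\nu_s=\mu_0(s)-\ip{\bY_s}{\bY_sH_s^{-1}}.
\end{equation}
The quantity $\nu_s\ge0$ is the contribution of the outlying eigenvector. It vanishes when $\rho(s)<1$.

\begin{theorem}[Exact risk at sublinear depth]\label{thm:exact}
If $T\to\infty$ and $T/d\to0$, then
\[
R_{L,T}\longrightarrow \RCA:=\inf_{a\in\cH}\int J_s(a)\,\pi(ds).
\]
For every $\eps>0$ there is $c>0$ such that $R_{L,T}\ge\RCA-\eps$ whenever $T\le cd$ and $L$ is large. Moreover,
\begin{equation}\label{eq:gap}
\RCA-R^\ast\ \ge\ \frac1{1+Ks_{\max}}\,\min_{a\in\cH}\int|a-a_s^\ast|^2\,\pi(ds),
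\end{equation}
and the right side is positive whenever $\pi$ is atomless.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Informally, a stack of depth $o(d)$ must treat the bulk of the spectrum in the same way for all prompts. It can adapt only along the outlier.

For example, let $K=1$ and $\sigma=0$, and write $a=Yf(Y^\top Y)$. Then, for $s>0$,
\[
J_s=\frac{s+\gamma}{s}\int\frac{f(\lambda)^2}{z_s-\lambda}\,\omega(d\lambda)
+\Big(1+\frac{(s^2-\gamma)_+}{s+\gamma}\Big)^{-1}\Big(1-\int\frac{f(\lambda)}{z_s-\lambda}\,\omega(d\lambda)\Big)^2,
\]
where $z_s=1+\gamma+s+\gamma/s$ and $\omega(d\lambda)=\frac1{2\pi}\sqrt{(4\gamma-(\lambda-1-\gamma)^2)_+}\,d\lambda$. For $\gamma<1$, whitening is the choice $f(\lambda)=1/\lambda$. The formula then returns the least-squares risk $1/((1+s)(1-\gamma))$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Suppose $\pi$ is atomless.
\begin{enumerate}
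\item If $\pi(\rho<1)=0$, then for every $\eps>0$ there is $C$ such that $R_{L,T}\le R^\ast+\eps$ whenever $T\ge Cd\log^5d$ and $L$ is large.
\item If $\pi(\rho<1)>0$, then $\liminf_LR^{\rm blind}_L>R^\ast$.
\end{enumerate}
\end{theorem}

In the first case, for each $0<\eps<\RCA-R^\ast$, the smallest depth that achieves risk $R^\ast+\eps$ lies between $cd$ and $Cd\log^5d$. The threshold is a joint one: $\rho$ can exceed one although $s_k^2/\gamma_k<1$ for every modality. Below the threshold, almost all of the predictive power can be lost.

\begin{theorem}[Near-total failure]\label{thm:total}
Let $\sigma=0$. For every $\eps>0$ there are $K$, $(\gamma_k)$ and $\pi$ such that
\[
R^\ast\le\tfrac12+\eps\qquad\text{and}\qquad\liminf_LR_L^{\rm blind}\ge1-\eps.
\]
\end{theorem}

In this example each prompt has a single informative modality, chosen at random. Theorems~\ref{thm:threshold} and~\ref{thm:total} are proved in Appendix~\ref{app:threshold}.

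\paragraph{Training setup.}
Fix a degree $D$. Let $P_\theta=\sum_w\theta_ww$, where $w$ ranges over the words $E_{k_0}\hS E_{k_1}\cdots\hS E_{k_j}$ with $0\le j\le D$. Lemma~\ref{lem:sim} gives a stack with output $P_\theta X$ whose depth depends only on $D$ and $K$. Its attention weights do not depend on $\theta$ or on the task distribution, and its injection matrices $W^S_t$ are linear in $\theta$.

The label-aware version uses $ZZ^\top/L$ in place of $\hS$, and adds the projection $E_{K+1}$ onto the label coordinate. In both versions we freeze the readout at $\hat y=x_q^\top Fy/L$, as in \cite{bss}. We run gradient flow from $\theta=0$, for time $N^{1/4}$, on the empirical squared loss of $N$ independent prompts. Let $R_{D,N,L}$ be the expected risk of the trained model.

\begin{theorem}[Training on finitely many prompts]\label{thm:train}
Let $\bar R=\RCA$ for the label-blind stack and $\bar R=R^\ast$ for the label-aware stack. Then
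\[
\lim_{D\to\infty}\ \limsup_{N,L\to\infty}\ |R_{D,N,L}-\bar R|=0,
\]
where $N$ and $L$ diverge at arbitrary relative rates.
\end{theorem}

Thus the label-aware stack comes within $\eps$ of the Bayes risk, on both sides of the threshold, with a depth and a number of prompts that do not grow with $d$. The proof is in Appendix~\ref{app:train}.

\section{Discussion}

At infinite context length, nothing is lost by processing the covariates first and reading the labels last. In high dimensions this order costs either a depth linear in $d$ or a constant amount of risk. One additional row in the keys and values removes the cost.

Our lower bounds use the LSA readout of \cite{bss}. They do not cover a softmax readout or an MLP placed after the readout. The linear depth bound concerns linear stacks, whereas the impossibility results hold for all label-blind stacks. We have not computed the limit of $R_L^{\rm blind}$ below the threshold. Finally, Theorem~\ref{thm:train} trains only the injection weights, and we have not optimized its depth as a function of the accuracy.

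\begin{thebibliography}{99}\small
\bibitem{ahn} K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
\bibitem{baharav} T. Baharav, P. Nicol, R. Irizarry, R. Ma. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
\bibitem{bai} Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.
\bibitem{bs} Z. Bai, J. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem{bbp} J. Baik, G. Ben Arous, S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
\bibitem{bss} N. Barnfield, S. Sen, P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.
\bibitem{bgn} F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.
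\bibitem{boc} M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.
\bibitem{bordelon} B. Bordelon, M. Letey, C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. Preprint, 2025.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
\bibitem{brown} T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.
\bibitem{deshpande} Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. NeurIPS, 2018.
\bibitem{du} H. Du, H. Hu, S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem{gatmiry} K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. Preprint, 2024.
\bibitem{hong} D. Hong, F. Yang, J. Fessler, L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. SIAM J. Math. Data Sci., 2023.
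\bibitem{keup} C. Keup, L. Zdeborov\'a. Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522.
\bibitem{lu} Y. M. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. arXiv:2405.11751.
\bibitem{ms} J. Mingo, R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{omh} A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist., 2013.
\bibitem{perry} A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I. Ann. Statist., 2018.
\bibitem{raj} R. Raj, G. Reddy. When does depth matter for in-context learning? arXiv:2606.16694.
\bibitem{reeves} G. Reeves. Information-theoretic limits for the matrix tensor product. IEEE J. Sel. Areas Inf. Theory, 2020.
\bibitem{rm} F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. Statist. Probab. Lett., 2011.
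\bibitem{vlad} M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear transformers are versatile in-context learners. NeurIPS, 2024.
\bibitem{ysl} X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
\bibitem{zfb} R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.
\end{thebibliography}

\appendix

\section{Notation, posterior identities and the Bayes predictor}

\subsection{Conventions}

In this appendix we fix $s$ with $\rho(s)\neq1$ and drop it from the notation. Put $v=u/\sqrt L$ and $\tilde v=(u+\sigma\eta)/\sqrt L$, so that $Y=mv^\top+G$. We write $\|\cdot\|$ for Euclidean and operator norms, $\ip a{a'}_L=\tr(a^\top a')/L$, and $|a|_L^2=\ip aa_L$. ``Whp'' means with probability tending to one. The conditional risk of an encoder is
\begin{equation}\label{eq:risk}
R_s(a)=\E(x_q^\top a\tilde v-u_q)^2=\E\|av\|^2+\sigma^2\E|a|_L^2+\E(1-m^\top av)^2+\tfrac{\sigma^2}L\E\|a^\top m\|^2.
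\end{equation}

Uniformly in $s\in\cS$, we have $\|Y\|\le C_0$ outside an event of probability $e^{-cL}$, and $\E\|Y\|^j\le C^j$ for $j\le L$. We often use the following \emph{stability} property. If the operator norms of two encoders have uniformly bounded moments, and the encoders differ by at most $\eps$ in norm whp, then their values of $\sqrt{R_s}$ differ by at most $C\eps+o(1)$. Such risks are uniformly bounded, so pointwise limits in $s$ may be integrated against $\pi$.

Call an encoder \emph{regular} if it is a finite sum of terms $p\,\psi(H)$, with $p$ polynomial and $\psi$ bounded and continuous. Regular encoders define elements of $\cH$. For polynomial $p$, the matrix $p(Y)-p(G)$ has bounded rank, so $\E|p(Y)-p(G)|_L^2\to0$. By polynomial approximation of $\psi$, we get $\ip{r(Y)}{r'(Y)}_L\to\ip r{r'}$ in $L^2$ for regular $r,r'$.

\subsection{Posterior identities}

\begin{lemma}\label{lem:vmf}
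We have $\E[m\mid Y,v]=\sum_k\tilde b_kE_kYv$, where the scalars $\tilde b_k$ are bounded and converge in probability to $b_k$. The same holds if we also condition on $(u_q,x_q)$ and replace $Yv$ by $Yv+u_qx_q/L$.
\end{lemma}

\begin{proof}
Let $h$ be the $k$th block of the vector in question, so that $\|h\|^2\to s_k+\gamma_k$. Since $\|m\|$ is fixed, the posterior of the block $m_k$ is the uniform law tilted by $e^{Lm_k^\top h}$. Suppose $s_k>0$, the other case being trivial. The cosine $t$ between $m_k$ and $h$ has density proportional to $e^{L\sqrt{s_k}\|h\|t}(1-t^2)^{(d_k-3)/2}$. Integration by parts gives
\[
\tilde b_k=\frac{s_kL}{d_k-1}\,\E[1-t^2\mid h].
\]
By Laplace's method, $t$ concentrates at the maximizer of $\sqrt{s_k(s_k+\gamma_k)}\,t+\frac{\gamma_k}2\log(1-t^2)$, which is $\sqrt{b_k}$. Hence $\tilde b_k\to s_k(1-b_k)/\gamma_k=b_k$.
\end{proof}

\begin{lemma}\label{lem:stein}
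Every encoder satisfies $\E|a|_L^2\le(1+\bar s)\E\|av\|^2$. If $\E\|av\|^2$ stays bounded along a sequence of encoders and $r$ is regular, then
\[
\E\,m^\top av=\E(\bY v)^\top av+o(1),\qquad \E(rHv)^\top av=\E\ip ra_L+o(1).
\]
\end{lemma}

\begin{proof}
Given $(m,Y)$, the vector $e=(1+\bar s)v-Y^\top m$ has law $\mathcal N(0,(1+\bar s)I/L)$. This gives the inequality, and also $\E(re)^\top av=\E\ip ra_L$.

Let $\bar m=\E[m\mid Y,v]$ and $\delta=\bar m-\bY v$. By Lemma~\ref{lem:vmf}, all moments of $\|\delta\|$ tend to zero. We have
\[
m=\bY v+(m-\bar m)+\delta,\qquad Hv=e+Y^\top(m-\bar m)+Y^\top\delta .
\]
The terms containing $m-\bar m$ have conditional mean zero given $(Y,v)$. The terms containing $\delta$ contribute $o(1)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:test}
Let $t=\kappa\bY+rH$, with $\kappa\in\R$ and $r$ regular. Then
\begin{align*}
\E\|tv\|^2&\to V:=\kappa^2\mu_0+2\kappa\ip r\bY+\ip r{rH},\\
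R_s(t)&\to V+\sigma^2|t|^2+\big(1-\kappa\mu_0-\ip r\bY\big)^2.
\end{align*}
\end{lemma}

\begin{proof}
We have $\E\|\bY v\|^2\to\sum_kb_k^2(s_k+\gamma_k)=\mu_0$. Lemma~\ref{lem:stein} then gives the first limit, and also $\E\,m^\top tv\to\kappa\mu_0+\ip r\bY$.

By \eqref{eq:risk}, it remains to show that the variance of $m^\top tv$ tends to zero. By rotation invariance we may fix $m$. If $t$ is polynomial, the gradient of $m^\top tv$ in $(v,G)$ is bounded by a polynomial in $\|v\|$ and $\|G\|$. The Gaussian Poincar\'e inequality then gives variance $O(1/L)$. The regular case follows by approximation.
\end{proof}

\subsection{The outlier}

For nonzero $\beta\in[0,\infty)^K$, let $\Delta_\beta=\sum_k\beta_kE_k$. The matrices $M_\beta=Y^\top\Delta_\beta Y$ and $\widetilde M_\beta=\Delta_\beta^{1/2}\hS\Delta_\beta^{1/2}$ have the same nonzero eigenvalues. Define the strictly convex function
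\[
z_\beta(g)=\frac1g+\sum_k\frac{\gamma_k\beta_k}{1-\beta_kg},\qquad 0<g<1/\max_k\beta_k.
\]
We use three standard facts about sample covariance matrices \cite{bs,rm}.
\begin{itemize}
\item The minimum $\lambda_+(\beta)$ of $z_\beta$ is the right edge of the spectrum of $\sum_k\beta_kw_k$, and it is the limit of $\|G^\top\Delta_\beta G\|$.
\item For $z>\lambda_+(\beta)$, the transform $g(z)=\tau((z-\sum_k\beta_kw_k)^{-1})$ is the smaller root of $z_\beta(g)=z$.
\item For such $z$, $\;d_k^{-1}\tr E_k(z-\Delta_\beta^{1/2}GG^\top\Delta_\beta^{1/2})^{-1}\to1/(z(1-\beta_kg(z)))$ in probability.
\end{itemize}

\begin{lemma}\label{lem:outlier}
\begin{enumerate}
\item The second eigenvalue of $M_\beta$ is at most $\|G^\top\Delta_\beta G\|$. The largest eigenvalue $\hat\lambda$ converges in probability to a limit $\lambda_\beta(s)\ge\lambda_+(\beta)$ that is continuous in $s\in\cS$.
\item Let $\beta=b(s)\neq0$ and $\rho(s)\ne1$. Then $\lambda_+(\beta)<1+\bar s$ and $\tau(H^{-1})\le1$. Also $\lambda_\beta(s)<1+\bar s$ if $\rho(s)<1$, and $\lambda_\beta(s)=1+\bar s$ if $\rho(s)>1$.
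\item Let all $\beta_k>0$, let $\xi$ be the top unit eigenvector of $\widetilde M_\beta$, and put $\hat\omega_k=\hat\lambda\|E_k\xi\|^2$. On $O_\beta=\{s\in\cS:\lambda_\beta(s)>\lambda_+(\beta)\}$, the vector $\hat\omega$ converges in probability to a continuous injective function $\omega(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first claim is interlacing. Let $\hat v=v/\|v\|$ and $h=Y\hat v$. Then
\[
\widetilde M_\beta=S+\Delta_\beta^{1/2}hh^\top\Delta_\beta^{1/2},\qquad S=\Delta_\beta^{1/2}G(I-\hat v\hat v^\top)G^\top\Delta_\beta^{1/2}.
\]
The vector $h$ is independent of $S$. Its law is invariant under separate rotations of its blocks, and $\|E_kh\|^2\to s_k+\gamma_k$. So, locally uniformly in $z>\lambda_+(\beta)$, the form $h^\top\Delta_\beta^{1/2}(z-S)^{-1}\Delta_\beta^{1/2}h$ converges in probability to
\begin{equation}\label{eq:secular}
\Psi_s(z)=\sum_k\frac{(s_k+\gamma_k)\beta_k}{z(1-\beta_kg)}=1+\frac1{zg}\Big(\sum_k\frac{s_k\beta_kg}{1-\beta_kg}-1\Big),\qquad g=g(z).
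\end{equation}
This function is a Stieltjes transform, so it is strictly decreasing. For $z>\|S\|$, we have $\hat\lambda>z$ exactly when the form exceeds one. Thus $\lambda_\beta(s)$ is the root of $\Psi_s=1$ if there is one, and is $\lambda_+(\beta)$ otherwise. Continuity in $s$ follows.

(2) For $\beta=b(s)$ we have $z_\beta(1)=1+\bar s$ and $z_\beta'(1)=\rho-1$. Hence $\lambda_+(\beta)<1+\bar s$. Put $g=g(1+\bar s)=\tau(H^{-1})$. If $\rho<1$, then $g=1$, and the last sum in \eqref{eq:secular} equals $\rho<1$. If $\rho>1$, then $g<1$. Dividing the equation $z_\beta(g)-z_\beta(1)=0$ by $1-g$ shows that this sum equals one.

(3) The eigenvector $\xi$ is proportional to $(\hat\lambda-S)^{-1}\Delta_\beta^{1/2}h$. With $\lambda=\lambda_\beta(s)$, the squared norm of block $k$ of the latter vector tends to
\[
\sum_l\Gamma_{kl}\,\frac{\beta_l(s_l+\gamma_l)}{\gamma_l},\qquad \Gamma_{kl}=\lim\tfrac1L\tr\big(E_k(\lambda-S)^{-1}E_l(\lambda-S)^{-1}\big).
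\]
The limits exist and are continuous in $\lambda$, by polynomial approximation. The matrix $\Gamma$ is positive definite because $(\lambda-S)^{-1}\succeq I/\lambda$. Therefore $\omega(s)$ determines $\lambda=\sum_k\omega_k$, and then the vector $(s_l+\gamma_l)_l$ up to a positive factor. The equation $\Psi_s(\lambda)=1$ fixes that factor.
\end{proof}

For $s=0$ we simply have $H=I$. Let $\varphi$ be a continuous cutoff, equal to one near zero and with sufficiently small support. Put $\Pi=\varphi(H)$ and $\psi(x)=(1-\varphi(x))/x$. Then
\begin{equation}\label{eq:Pi}
I-\Pi=\psi(H)H,\qquad\text{and $\psi(H)$ acts on $\cH$ as $H^{-1}$.}
\end{equation}
Whp, $\Pi$ is zero if $\rho<1$, and is the top eigenprojector of $M_{b(s)}$ if $\rho>1$.

Lemma~\ref{lem:test} applied to $\bY\Pi$ gives $\nu_s=\lim\E\|\bY\Pi v\|^2$. So $\nu_s\ge0$, with equality if $\rho<1$. Since $\sigma^2\vartheta(x)\le1/x$ for $x>0$, we also have $\mu_\sigma\ge\nu_s\ge0$. By continuity, $\mu_\sigma\ge0$ on all of $\cS$.

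\subsection{The Bayes predictor}

\begin{lemma}\label{lem:oracle}
Given $s$, we have $\E[u_q\mid Y,\tilde v,x_q]-x_q^\top a_s^\ast\tilde v\to0$ in $L^2$. Also $R_s(a_s^\ast)\to1/(1+\mu_\sigma)$.
\end{lemma}

\begin{proof}
Let $\mathcal D=(Y,\tilde v,x_q)$. Gaussian conditioning shows that both
\[
(1+\bar s)u_q-m^\top x_q\qquad\text{and}\qquad\big(1+\sigma^2(1+\bar s)\big)v-\sigma^2Y^\top m-\tilde v
\]
have mean zero given $(m,\mathcal D)$. Put $w=\vartheta(H)\bY^\top x_q$ and $x'=x_q+\sigma^2Yw$. It follows that
\begin{equation}\label{eq:bayesid}
\E\big[(1+\bar s)u_q-m^\top x'+(1+\sigma^2(1+\bar s))w^\top v\,\big|\,\mathcal D\big]=w^\top\tilde v .
\end{equation}

The variables $x'^\top E_kYv$ and $x'^\top E_kx_q/L$ have bounded moments, because $x_q\sim\mathcal N(0,I+mm^\top)$ given $(m,Y,v)$. Condition further on $(v,u_q)$ and apply Lemma~\ref{lem:vmf}. Up to an error that vanishes in $L^2$, we may replace $m^\top x'$ in \eqref{eq:bayesid} by
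\[
x'^\top\bY v+u_q\,x'^\top Bx_q/L .
\]
The quadratic form $x'^\top Bx_q/L$ converges to $\sum_kb_k\gamma_k+\sigma^2\ip\bY{\bY\vartheta(H)}=\bar s-\mu_\sigma$. The terms linear in $v$ add up to
\[
\big((I+\sigma^2H)w-\bY^\top x_q\big)^\top v=\sigma^2x_q^\top\bY\min(H,0)v.
\]
This vanishes in $L^2$, since $\|\min(H,0)\|\to0$ by Lemma~\ref{lem:outlier}. So $(1+\mu_\sigma)\E[u_q\mid\mathcal D]-w^\top\tilde v\to0$ in $L^2$, which is the first claim.

Let $\kappa=1/(1+\mu_\sigma)$. Up to an error of vanishing norm, $a_s^\ast=\kappa\bY+rH$ with $r=-\kappa\sigma^2\bY\vartheta(H)$. Lemma~\ref{lem:test} gives the limiting risk $\kappa^2\mu_\sigma+(1-\kappa\mu_\sigma)^2=\kappa$.
\end{proof}

Revealing $(s,\zeta,\tilde v)$ can only lower the minimal risk. So Lemma~\ref{lem:oracle} and dominated convergence prove the lower bound in Proposition~\ref{prop:bayes}. The upper bound is proved in Appendix~\ref{app:train}.

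Now replace $\vartheta$ in $a_s^\ast$ by a polynomial approximation and use stability. For every $\eps>0$ we obtain finitely many polynomial encoders $P_jY$, and continuous functions $c_j$ on $\cS$, such that
\begin{equation}\label{eq:approx}
\limsup_L\int R_s\Big(\sum_jc_j(s)P_jY\Big)\pi(ds)\le R^\ast+\eps .
\end{equation}

\section{CA algebra}

\subsection{Readout and rank}

\begin{lemma}\label{lem:readout}
For label-blind $F$, the risk of \eqref{eq:readout} is at least $R(AF/\sqrt L)$ for some deterministic matrix $A$. Suitable readout weights give exactly $\hat y=x_q^\top Fy/L$. If $F$ is the output of \eqref{eq:rec}, a rank-one change of $X$ changes $F$ by rank at most $2T+1$.
\end{lemma}

\begin{proof}
Negating $m$, all $u_i$ and all $\eta_i$ preserves the joint law. It fixes $(X,x_q)$ and negates both $y$ and the target. So replacing a predictor by its odd part in $y$ does not increase its risk. With $f_i$ the columns of $F$, the readout has the form
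\[
\frac1L\sum_{i=1}^L(\alpha^\top f_i+\alpha_0y_i)(f_i^\top A_0+y_i\alpha_1^\top)x_q+(\text{a function of }x_q).
\]
Its odd part is $x_q^\top AFy/L$ with $A=(\alpha_0A_0+\alpha\alpha_1^\top)^\top$. The choice $\alpha=\alpha_1=0$, $\alpha_0=1$, $A_0=I$ gives the second claim.

In \eqref{eq:rec} we have $F_t=P_tX$, where $P_0=0$ and
\begin{equation}\label{eq:P}
P_{t+1}=(I+W_t^V\hS\,W'_t)P_t+W^S_t,\qquad W_t'=(W_t^K)^\top W_t^Q.
\end{equation}
A rank-one change of $X$ changes $\hS$ by rank at most two. By induction it changes $P_t$ by rank at most $2t$.
\end{proof}

\subsection{Evaluating matrix polynomials}

A \emph{matrix polynomial} is a finite sum of monomials $A_0\hS A_1\cdots\hS A_j$, with $j\ge1$ and deterministic matrices $A_i$. Let $d\ge6$ and write $I=I_1+\dots+I_4$, where the $I_j$ are coordinate projections of rank at most $d/3$.

Call a pair $(U,V)$ of $d\times d$ matrices \emph{admissible} if both have rank at most $d/3$ and $VU=0$. Let $\cost(P)$ be the least $n$ such that, for every admissible pair, $I+UPV$ is a product of $n$ factors $I+A\hS A'$ with deterministic $A,A'$. The next lemma is a block version of the construction in \cite{boc}.

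\begin{lemma}\label{lem:sim}
We have $\cost(\hS)\le1$ and $\cost(APA')\le\cost(P)$, and
\[
\cost(P+P')\le\cost(P)+\cost(P'),\qquad\cost(PP')\le8\big(\cost(P)+\cost(P')\big).
\]
In particular, a monomial of degree at most $D$ costs at most $(2D)^4$.

A block of $32(\cost(P)+1)$ layers of \eqref{eq:P} can add $\theta P$ to any incoming state. The scalar $\theta$ enters only the injection matrices, and does so linearly. One further layer can add any constant matrix.
\end{lemma}

\begin{proof}
The first bound is immediate. The second holds because $(UA,A'V)$ is admissible whenever $(U,V)$ is. The third follows from $(I+UPV)(I+UP'V)=I+U(P+P')V$.

For products, choose $U_j$ with $U_j^\top U_j=I_j$ and with range orthogonal to the ranges of $U$ and $V^\top$. Then $(U,U_j^\top)$ and $(U_j,V)$ are admissible. The matrices $\alpha=UPU_j^\top$ and $\beta=U_jP'V$ satisfy $\alpha^2=\beta^2=\beta\alpha=0$. Hence
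\[
(I+\alpha)(I+\beta)(I-\alpha)(I-\beta)=I+\alpha\beta=I+UPI_jP'V .
\]
Multiplying over the four values of $j$ gives $I+UPP'V$. Splitting a monomial into halves then shows that degree at most $2^i$ costs at most $16^i$.

Finally, fix $i,j$ and choose $U$ with $U^\top U=I_j$ and $U^\top I_i=0$. Put $\alpha=I_iPU^\top$. Multiply the state by $I-\alpha$, inject $\theta U$, multiply by $I+\alpha$, and inject $-\theta U$. This uses $2\cost(P)+2$ layers and adds $\theta\alpha U=\theta I_iPI_j$. Repeat for all sixteen pairs $(i,j)$.
\end{proof}

In particular, every polynomial encoder is realized at a depth that does not depend on $L$. Layers with zero weights act as the identity, so $R_{L,T}$ is nonincreasing in $T$.

\subsection{Reading the signal strengths from the outlier}

\begin{lemma}\label{lem:local}
Let all $\beta_k>0$, let $\chi$ be continuous on $\cS$ with compact support in $O_\beta$, and let $\eps>0$. There are polynomials $Q_D$ in $\hS,E_1,\dots,E_K$, independent of $s$ and $L$, with
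\[
\cost(Q_D)\le CD^5,\qquad\|Q_D\|\le\big(C(1+\|Y\|)\big)^{CD},
\]
that have the following property. Outside an event of probability $e^{-cL}$,
\[
\|Q_D-\alpha\,\xi\xi^\top\|\le Ce^{-cD}\quad\text{for a scalar $\alpha$ with }|\alpha|\le C.
\]
Moreover, for every $s\in\cS$, whp $|\alpha-\chi(s)|\le\eps$ for all $D$. The constants do not depend on $D$, $L$ or $s$.
\end{lemma}

\begin{proof}
Write $\lambda_+=\lambda_+(\beta)$. Choose $\delta>0$ with $\lambda_\beta\ge\lambda_++4\delta$ on the support of $\chi$. By Lemma~\ref{lem:outlier} and the Tietze extension theorem, there is a bounded continuous $f$ on $\R^K$ such that
\[
f(\omega(s))=\chi(s)\ \text{ if }\lambda_\beta(s)\ge\lambda_++\delta,\qquad f(\omega)=0\ \text{ if }\textstyle\sum_k\omega_k\le\lambda_++3\delta .
\]
Then $f(\hat\omega)\to\chi(s)$ in probability for every $s\in\cS$.

By Gaussian concentration, outside an event of probability $e^{-cL}$ we have $\|\widetilde M_\beta\|\le C_1$, and the second eigenvalue is at most $\lambda_++\delta$. Here we take $C_1>\lambda_++2\delta$. Define
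\[
\phi_D(x)=\PP\big(\mathrm{Bin}(D,x/C_1)>D(\lambda_++\tfrac32\delta)/C_1\big),\qquad\Phi=\phi_D(\widetilde M_\beta).
\]
The polynomial $\phi_D$ has degree at most $D$ and no constant term. By Hoeffding's inequality, $\Phi=t\,\xi\xi^\top+O(e^{-cD})$, where $t\in[0,1]$, and $t=1$ if $\hat\lambda\ge\lambda_++2\delta$.

Let $\tilde f$ be a polynomial within $\eps/2$ of $f$ on $[0,C_1]^K$. With any fixed order of the factors, set
\[
Q_D=\tilde f\big(\Phi E_1\widetilde M_\beta\Phi,\dots,\Phi E_K\widetilde M_\beta\Phi\big)\,\Phi=t\tilde f(t^2\hat\omega)\,\xi\xi^\top+O(e^{-cD}).
\]
We have $tf(t^2\hat\omega)=f(\hat\omega)$, since either $t=1$ or both sides vanish. So $\alpha=t\tilde f(t^2\hat\omega)$ has the stated properties. The cost bound follows from Lemma~\ref{lem:sim}, because $\tilde f$ does not depend on $D$. The norm bound follows from $|\phi_D(x)|\le(1+2|x|/C_1)^D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

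Expanding the square and maximizing over $\kappa$ shows that
\begin{equation}\label{eq:dual}
J_s(a)=\max_{\kappa\in\R}\Big\{2\kappa-(1+\mu_0)\kappa^2+\sigma^2|a|^2+\ip{a-\kappa\bY_s}{(a-\kappa\bY_s)H_s^{-1}}\Big\}.
\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Let $a_L$ be encoders, defined along any sequence $L\to\infty$. Suppose that a rank-one change of the input changes $a_L$ by rank at most $r_L=o(L)$. Then $\liminf R(a_L)\ge\RCA$.
\end{proposition}

\begin{proof}
We may assume that $R(a_L)$ converges to a finite limit. Construct the data $Y_s$ for all $s$ from the same $v$, the same $G$ and the same directions of the blocks of $m$. Then $Y_s-Y_{s'}$ has rank at most one.

\emph{A common limit.} Choose $s_L\in\cS$ with $R_{s_L}(a_L)\le R(a_L)$, and put $a^0_L=a_L(Y_{s_L})$. By Lemma~\ref{lem:stein}, $\E|a_L^0|_L^2\le C$. Pass to a subsequence along which $\E\ip{a_L^0}{r(G)}_L$ converges for every polynomial encoder $r$. The limit is a linear functional bounded by $\sqrt C|r|$, so it equals $\ip{a^\infty}r$ for some $a^\infty\in\cH$.

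Fix $s$ with $\rho(s)\ne1$, and take any further subsequence along which $R_s(a_L)$ is bounded. The matrix $a_L(Y_s)-a_L^0$ has rank at most $r_L$, and its $|\cdot|_L$ norm is bounded in $L^2$. Hence
\[
\E\big|\ip{a_L(Y_s)-a_L^0}{r(G)}_L\big|\le\sqrt{r_L/L}\;\E\big[|a_L(Y_s)-a_L^0|_L\,\|r(G)\|\big]\to0.
\]
So $\E\ip{a_L(Y_s)}{r(Y_s)}_L\to\ip{a^\infty}r$, with the same $a^\infty$ for every $s$. In particular, $\liminf\E|a_L(Y_s)|_L^2\ge|a^\infty|^2$.

\emph{Duality.} Let $t=\kappa\bY+rH$ with $r$ polynomial. In \eqref{eq:risk}, use
\[
\|av\|^2\ge2(tv)^\top av-\|tv\|^2,\qquad(1-m^\top av)^2\ge2\kappa(1-m^\top av)-\kappa^2 .
\]
By Lemma~\ref{lem:stein}, the terms $2\kappa(\bY v)^\top av$ and $-2\kappa m^\top av$ cancel in expectation, up to $o(1)$. Lemmas~\ref{lem:stein} and~\ref{lem:test} therefore give
\[
\liminf R_s(a_L)\ge2\kappa-(1+\mu_0)\kappa^2+\sigma^2|a^\infty|^2+2\ip r{a^\infty-\kappa\bY}-\ip r{rH}.
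\]
By \eqref{eq:dual}, the supremum of the right side over $r$ and $\kappa$ is $J_s(a^\infty)$. The further subsequence was arbitrary, so $\liminf R_s(a_L)\ge J_s(a^\infty)$ along the first subsequence. Fatou's lemma completes the proof.
\end{proof}

By Lemma~\ref{lem:readout}, $\liminf R_{L,T}\ge\RCA$ along every sequence with $T=o(d)$. This also gives the claim for $T\le cd$. If that claim failed for every $c=1/n$, we could extract a sequence with $T=o(d)$ and $R_{L,T}<\RCA-\eps$.

\subsection{The upper bound}

\emph{Step 1: polynomials suffice in the definition of $\RCA$.}
By \eqref{eq:J}, $\int J_s(a)\,d\pi$ is finite exactly when $|a|_\pi^2:=\int\ip a{aH_s^{-1}}\,d\pi$ is finite, and it is continuous in this norm. Here we use $H_s^{-1}\succeq1/(1+\bar s)$ and $\ip{\bY_s}{\bY_sH_s^{-1}}\le\mu_0(s)$.

Since $\tau(H_s^{-1})\le1$, the operator $\Omega=\int H_s^{-1}d\pi$ is positive and lies in $L^1(\tau)$. Let $e_n$ be its spectral projection on $[0,n]$. If $|a|_\pi<\infty$, then $|a-ae_n|_\pi\to0$. Next, $|(a-p)e_n|^2_\pi\le n|a-p|^2$, which is small for a suitable polynomial encoder $p$. Finally, Kaplansky's density theorem gives uniformly bounded polynomials $r$ in the $w_k$ that converge strongly to $e_n$. Taking real parts, we may assume their coefficients are real. Then
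\[
|p(e_n-r)|_\pi^2\le C_p\,\tau\big(\Omega\,(e_n-r)^*(e_n-r)\big)\to0 .
\]
So polynomial encoders are dense for $|\cdot|_\pi$.

\emph{Step 2: correction along the outlier when $s$ is known.}
Fix a polynomial encoder $p$. Define
\[
\kappa_s=\frac{1-\ip{\bY_s}{pH_s^{-1}}}{1+\nu_s},\qquad t_s=p+(\kappa_s\bY_s-p)\Pi_s .
\]
The function $\kappa_s$ is continuous on $\{\rho\ne1\}$, and it is bounded because $\tau(H_s^{-1})\le1$. By \eqref{eq:Pi}, $t_s=\kappa_s\bY_s+rH_s$ with $r=(p-\kappa_s\bY_s)\psi(H_s)$. Lemma~\ref{lem:test} gives
\[
R_s(t_s)\to\sigma^2|p|^2+\ip p{pH_s^{-1}}+\kappa_s^2\nu_s+\kappa_s^2=J_s(p).
\]
If $\rho(s)<1$, then $t_s=p$ whp.

\emph{Step 3: removing the knowledge of $s$.}
Fix $\eps>0$. Choose a compact set $\cK\subset\{\rho>1\}$ with $\pi(\{\rho>1\}\setminus\cK)\le\eps$, and a compact neighborhood $\cK'\subset\{\rho>1\}$ of $\cK$ in $\cS$. On $\cK'$, the gap $1+\bar s-\lambda_+(b(s))$ is bounded away from zero.

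Take finitely many continuous functions $\chi_j\ge0$, with small supports inside $\cK'$, such that $\sum_j\chi_j\le1$ with equality on $\cK$. Pick $s^j$ in the support of $\chi_j$, and pick $\beta^j$ with positive entries close to $b(s^j)$. Let $\Pi^j$ be the top eigenprojector of $M_{\beta^j}$. We have $\|M_\beta-M_{\beta'}\|\le\|\beta-\beta'\|_\infty\|Y\|^2$. By the Weyl and Davis--Kahan inequalities, we can therefore make these choices so that every $s$ in the support of $\chi_j$ lies in $O_{\beta^j}$ and satisfies, whp,
\[
\big\|(\kappa_{s^j}\bY_{s^j}-p)\Pi^j-(\kappa_s\bY_s-p)\Pi_s\big\|\le\eps .
\]

Apply Lemma~\ref{lem:local} to $\beta=\beta^j$ and the function $\chi_j/\lambda_{\beta^j}$, with a large fixed $D$. Put $\widehat\Pi^j=Y^\top\Delta_\beta^{1/2}Q_D\Delta_\beta^{1/2}Y$. Since $Y^\top\Delta_\beta^{1/2}\xi\xi^\top\Delta_\beta^{1/2}Y=\hat\lambda\Pi^j$, the matrix $\widehat\Pi^j$ is whp as close as we wish to $\chi_j(s)\Pi^j$, for every $s$. Consider the polynomial encoder
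\[
\hat p=p+\sum_j(\kappa_{s^j}\bY_{s^j}-p)\,\widehat\Pi^j .
\]
It does not depend on $s$. Whp it is within $2\eps$ of $t_s$ if $\rho(s)<1$ or $s\in\cK$. For all other $s$, its norm is whp at most a constant that does not depend on $\eps$. By stability,
\begin{equation}\label{eq:upper}
\limsup_LR(\hat p)\le\int J_s(p)\,d\pi+C_p\,\eps .
\end{equation}
Lemma~\ref{lem:sim} realizes $\hat p$ at fixed depth. With Step 1, this gives $\limsup R_{L,T}\le\RCA$ whenever $T\to\infty$.

\subsection{The gap}

Take $\kappa=1/(1+\mu_\sigma)$ in \eqref{eq:dual}. The expression in braces is then a quadratic in $a$ with leading operator $\sigma^2+H_s^{-1}\succeq1/(1+\bar s)$. Its minimizer is $a_s^\ast$ and its minimum is $\kappa$. Thus
\[
J_s(a)\ge\frac1{1+\mu_\sigma(s)}+\frac{|a-a_s^\ast|^2}{1+\bar s},
\]
which proves \eqref{eq:gap}. Positivity for atomless $\pi$ follows from the next lemma.

\begin{lemma}\label{lem:two}
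The map $s\mapsto a_s^\ast\in\cH$ is at most two-to-one on $\{\rho\ne1\}$.
\end{lemma}

\begin{proof}
Block $k$ of $a^\ast_s$ vanishes exactly when $s_k=0$, so we may discard such blocks. Note that $b(s)$ determines $s$.

If $\sigma=0$, then $a_s^\ast$ determines $\beta=b(s)/t$, where $t=1+\mu_0(s)$. This $t$ solves $z_\beta(t)=1+\sum_k\gamma_k\beta_k$. By strict convexity there are at most two solutions.

If $\sigma>0$, put $t=1+\bar s+\sigma^{-2}$ and $\beta=b(s)/t$. Then $a_s^\ast=c\,\Delta_\beta Y(1-M_\beta)^{-1}$ in $\cH$, for some $c>0$. Suppose $(c',\beta')$ gives the same element. Multiplying on the left by $\Delta_\beta^{-1}-\hS$ and on the right by $1-M_{\beta'}$ gives
\[
(c-c'\beta_k'/\beta_k)\,E_kY=(c-c')\,E_kYM_{\beta'} .
\]
All free cumulants of $w_k$ equal $\gamma_k$. So, for every real $\lambda$,
\[
|E_kY(M_{\beta'}-\lambda)|^2=\gamma_k\Big[\big(\tau(M_{\beta'})+\beta_k'-\lambda\big)^2+\sum_l\gamma_l\beta_l'^2\Big]>0 .
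\]
Hence $c=c'$ and $\beta=\beta'$. Finally, $t$ solves $z_\beta(t)+\sigma^{-2}/t=1$, which again has at most two solutions.
\end{proof}

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:total}}\label{app:threshold}

\subsection{Above the threshold}

Take $c_j,P_j$ as in \eqref{eq:approx}. Since $\pi(\rho>1)=1$, we may multiply the $c_j$ by a common cutoff with compact support in $\{\rho>1\}$, at an extra cost of $\eps$ in risk. As in Step 3 above, this support is covered by finitely many sets $O_\beta$ with positive $\beta$.

Split $c_j$ by a subordinate partition of unity. Apply Lemma~\ref{lem:local} to each piece with $D=\lceil C\log d\rceil$, where $C$ is so large that $de^{-cD}\to0$. Let $Q_j$ be the sum of the resulting polynomials. Then $\cost(Q_j)=O(\log^5d)$, and whp $\tr Q_j$ is as close as we wish to $c_j(s)$.

Outside an event of probability $O(e^{-cL})$, both $\tr Q_j$ and $\|Q_j\|_F$ are bounded. That event contributes $o(1)$ to each of their moments, because every fixed moment of $\|Q_j\|$ is $d^{O(1)}$. By stability, the encoder $a=\sum_j(\tr Q_j)P_jY$ has $\limsup R(a)\le R^\ast+3\eps$.

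It remains to implement multiplication by a trace. Let $U_1,\dots,U_n$ be independent Haar orthogonal matrices, and put
\[
\bar Q_j=\frac dn\sum_{i=1}^nU_iQ_jU_i^\top,\qquad a'=\sum_j\bar Q_jP_jY .
\]
The mean of $\bar Q_j$ over the $U_i$ is $(\tr Q_j)I$. For each vector $x$, independence gives
\[
\E_U\|(\bar Q_j-\tr Q_j)x\|^2\le\frac dn\,\|Q_j\|_F^2\,\|x\|^2 .
\]
So the predictions of $a$ and $a'$ differ by $O(d/n)$ in mean square, on average over the $U_i$. Fix a realization of the $U_i$ that is no worse than this average. Taking $n$ to be a large multiple of $d$ gives $\limsup R(a')\le R^\ast+4\eps$.

By Lemma~\ref{lem:sim}, $\cost(\sum_j\bar Q_jP_j)=O(d\log^5d)$. This proves Theorem~\ref{thm:threshold}(1).

\subsection{Below the threshold}

Let $\PP_s$ be the law of $X$ given $s$. Thus $\PP_0$ is the standard Gaussian law.

\begin{lemma}\label{lem:contig}
Let $\rho(s)<1$. Uniformly over events $A$, we have $\PP_s(A)\le C\sqrt{\PP_0(A)}+o(1)$, where $C$ depends only on $\rho(s)$. Moreover, $\PP_s(A_L)\to0$ implies $\PP_0(A_L)\to0$.
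\end{lemma}

\begin{proof}
Let $\mathbb Q_r$ be the law of $X$ given $\|v\|=r$, and let $\Lambda_r=d\mathbb Q_r/d\PP_0$. With primes denoting independent copies,
\[
\E_0\Lambda_r^2=\E\exp\big(r^2L\,(m^\top m')(\hat v^\top\hat v')\big).
\]
The inner product of two independent uniform unit vectors in $\R^n$ has moment generating function at most $e^{t^2/2n}$. Apply this first to the blocks of $m$. Then apply it to $\hat v$, writing the exponential of a square as a Gaussian integral. With $\rho_L=L\sum_ks_k^2/d_k$, we obtain
\[
\E_0\Lambda_r^2\le\E\exp\big(\tfrac12r^4\rho_LL(\hat v^\top\hat v')^2\big)\le(1-r^4\rho_L)^{-1/2}.
\]
Choose $r_+>1$ with $r_+^4\rho(s)<1$. Since $\|v\|\le r_+$ whp, the Cauchy--Schwarz inequality gives the first claim.

By the Paley--Zygmund inequality, $A'=\{\Lambda_{r_+}\ge\frac12\}$ has $\PP_0(A')\ge c>0$. The law $\mathbb Q_r$ is the image of $\mathbb Q_{r_+}$ under the Ornstein--Uhlenbeck channel with correlation $\varrho=r/r_+$. We use the following form of reverse hypercontractivity \cite{borell}: for $\varrho$-correlated standard Gaussian vectors $X,X'$ with $0\le\varrho<1$,
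\[
\PP(X\in A,\ X'\in A')\ge\big(\PP_0(A)\PP_0(A')\big)^{1/(1-\varrho)}.
\]
It follows that $\mathbb Q_r(A)\ge\frac12(c\,\PP_0(A))^{r_+/(r_+-1)}$ for all $r\le1$. Since $\PP(\|v\|\le1)\to\frac12$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(2)]
Suppose the claim fails. By Lemma~\ref{lem:readout}, there are encoders with $R(a_L)\to R^\ast$ along a subsequence. The difference between $R_s(a_L)$ and the minimal risk given $s$ is nonnegative. By Lemma~\ref{lem:oracle}, its $\pi$-integral tends to zero. So, along a further subsequence, it tends to zero for $\pi$-almost every $s$.

For such $s$, the Pythagorean identity and Lemma~\ref{lem:oracle} give $\E(x_q^\top(a_L-a^\ast_s)\tilde v)^2\to0$. This quantity is at least $\E\|(a_L-a_s^\ast)v\|^2$. Lemma~\ref{lem:stein} therefore gives $|a_L-a_s^\ast|_L\to0$ in $\PP_s$-probability. If $\rho(s)<1$, the same holds in $\PP_0$-probability, by Lemma~\ref{lem:contig}.

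By the triangle inequality under $\PP_0$, all these values of $s$ share the same element $a_s^\ast\in\cH$. They form an infinite set, since $\pi$ is atomless and $\pi(\rho<1)>0$. This contradicts Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Take all $\gamma_k=\gamma$. Let $\pi$ be uniform on the $K$ vectors that have one coordinate equal to $s_0$ and the others zero. Choose $\gamma$ large and $s_0$ slightly below $\sqrt\gamma$. Then $\rho<1$ and
\[
R^\ast=\Big(1+\frac{s_0^2}{s_0+\gamma}\Big)^{-1}\le\frac12+\eps .
\]
The constants below depend on $\gamma$ and $s_0$, but not on $K$.

Index the tasks by the informative modality $k$, and put $r_k=\bY_k\psi(H_k)$. By \eqref{eq:Pi}, $r_kH_k=\bY_k$ whp under task $k$. Let $p_k(Y)$ be the posterior probability of $k$ given $Y$, and put $\bar r=\sum_kp_kr_k$. For any sequence of encoders with $R(a)\le1$, Lemma~\ref{lem:stein} gives $\E\,m^\top av=\E\ip{\bar r}a_L+o(1)$. Hence, by \eqref{eq:risk},
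\[
R(a)\ge1-2\E\ip{\bar r}a_L+\frac{\E|a|_L^2}{1+s_0}-o(1)\ge1-(1+s_0)\E|\bar r|_L^2-o(1).
\]
The $r_k$ occupy disjoint rows, so $\E|\bar r|_L^2\le C\,\E\max_kp_k+o(1)$. Let $A_k$ be the event that $k$ is the smallest maximizer of the posterior. By Lemma~\ref{lem:contig},
\[
\E\max_kp_k=\frac1K\sum_k\PP_k(A_k)\le\frac CK\sum_k\sqrt{\PP_0(A_k)}+o(1)\le\frac C{\sqrt K}+o(1).
\]
Take $K$ large and apply Lemma~\ref{lem:readout}.
\end{proof}

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

\emph{Approximation.} We first show that for every $\eps>0$ there are $D$ and $\theta^\circ$, independent of $L$, whose risk has limit superior at most $\bar R+\eps$. For the label-blind stack this follows from \eqref{eq:upper} and Step 1 of Appendix~\ref{app:exact}.

For the label-aware stack, let $\widehat S=ZZ^\top/L$ and let $e$ be the last coordinate vector. Consider the statistics
\[
\hat t_0=e^\top\widehat Se,\qquad\hat t_k=e^\top\widehat SE_k\widehat Se\quad(1\le k\le K).
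\]
In every $L^p$ with $p<\infty$, they converge to
\[
t_0=\zeta^2(1+\sigma^2),\qquad t_k=\zeta^2\big(s_k+\gamma_k(1+\sigma^2)\big).
\]
When $\zeta\ne0$, the vector $t$ determines $s$. The law of $t$, weighted by $\zeta^2$, has an exponential moment. So polynomials are dense in the corresponding $L^2$ space.

Take $c_j,P_j$ from \eqref{eq:approx}, and choose polynomials $f_j$ that make $\E[\zeta^2(f_j(t)-c_j(s))^2]$ small. The moments of $x_q^\top P_jY\tilde v$ given $(s,\zeta)$ are uniformly bounded. Hence the predictor
\[
\sum_jf_j(\hat t)\,x_q^\top P_jXy/L
\]
has limiting risk arbitrarily close to $R^\ast$. This also completes the proof of Proposition~\ref{prop:bayes}.

This predictor belongs to the label-aware model. Indeed, $Zy/L=\widehat Se$ and $E_{K+1}=ee^\top$, so
\[
\hat t_0\,\widehat Se=(\widehat SE_{K+1})\,\widehat Se,\qquad\hat t_k\,\widehat Se=(\widehat SE_{K+1}\widehat SE_k)\,\widehat Se .
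\]
Also, $\hS$ and $Xy/L$ are obtained from $\widehat S$ and $\widehat Se$ by applying the projection $E_1+\dots+E_K$.

\emph{Optimization and generalization.} Fix $D$ at least as large as above. The prediction is $\theta^\top\phi$, where the feature vector $\phi$ has a dimension and fourth moments that are bounded uniformly in $L$. Let $\ell$ and $\hat\ell$ be the population and empirical squared losses. Let $\delta_N$ be the operator norm of the difference between the empirical and population second moment matrices of $(\phi,y_q)$. Then
\[
|\ell(\theta)-\hat\ell(\theta)|\le\delta_N(1+\|\theta\|^2),\qquad\E\delta_N^2\le C/N .
\]
Gradient flow from zero on the nonnegative convex function $\hat\ell$ satisfies
\[
\hat\ell(\theta_t)\le\hat\ell(\theta^\circ)+\frac{\|\theta^\circ\|^2}{2t},\qquad\|\theta_t\|^2\le t\int_0^t\|\dot\theta\|^2\le t\,\hat\ell(0).
\]
Therefore
\[
\E\,\ell(\theta_t)\le\ell(\theta^\circ)+\frac{\|\theta^\circ\|^2}{2t}+\frac{C(1+t)}{\sqrt N}.
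\]
At $t=N^{1/4}$, the last two terms are $O(N^{-1/4})$ uniformly in $L$. So $\limsup_{N,L}R_{D,N,L}\le\bar R+\eps$.

The reverse inequality holds uniformly in $\theta$. For the label-blind stack it follows from Theorem~\ref{thm:exact}, and for the label-aware stack from Proposition~\ref{prop:bayes}. \qed

\end{document}
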